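# Sharp Coverage Guarantees for Bootstrap Confidence Balls under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier-bootstrap confidence ball that Hou and Xia (2026) built on weighted kernel ridge regression under covariate shift. Under their hypotheses, we replace their bound on the coverage error by its square. For a density ratio bounded above and below and kernel eigenvalues of order $j^{-\beta}$, we obtain the rate $n^{-\beta/(3\beta+1)}$ for every $\beta>1$, and we show that no tuning improves it in general. The earlier rate required $\beta>5$ and was slower than $n^{-1/12}$. Under a source condition, we also prove that the ball with clipped weights is asymptotically exact for every bounded kernel and every nondegenerate source–target pair, without compatibility, spectral or density-ratio conditions. The error is polynomially small once the density ratio has a moment of any order above one. The noise may be unbounded.

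## 1 Introduction

Under *covariate shift*, a regression function is learned from one population and used in another. We observe i.i.d. pairs $(X_i,Y_i)$ with covariate law $P$ and regression function $f_*$. For a target law $Q$ and a candidate $f_0$, we wish to test
$$H_0:\|f_0-f_*\|_{L^2(Q)}=0\quad\text{against}\quad H_1:\|f_0-f_*\|_{L^2(Q)}>0 .$$

Hou and Xia (2026) do this by inverting an $L^2(Q)$ confidence ball. Its center is kernel ridge regression (KRR) weighted by a truncation of $\rho=dQ/dP$, and its radius comes from a multiplier bootstrap. Their Theorem 4.1 bounds the coverage error by coupling both the estimator and the bootstrap to one Gaussian element. It assumes bounded noise, a lower bound on $\rho$, two operator compatibility conditions and regular eigenvalue decay. They ask whether the resulting moment and decay requirements can be weakened, and whether estimated weights can be allowed.

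We answer both questions for the same procedure. We condition on the covariates, so that the squared estimation error is exactly a quadratic polynomial in the noise. This leads to four results.

First, Theorem 4.1 identifies the leading term of the coverage error. It is the standardized gap between the mean of the squared error and the mean of its bootstrap version. Second, Theorem 4.2 gives asymptotic exactness for general $P$, $Q$ and kernel, with weights that may be estimated. Third, Theorem 4.3 gives a finite-sample bound that is at most a constant times the square of the bound of Hou and Xia. Finally, Theorem 4.4 gives a matching lower bound for polynomial decay.

The table compares exponents $a$ in coverage errors $n^{-a}$. Logarithmic factors are omitted from the third column, and $\epsilon>0$ is arbitrary.

| Density ratio | Eigenvalues | Hou and Xia, Cor. 4.2–4.4 | This paper |
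|---|---|---|---|
| bounded | $j^{-\beta}$ | $\frac{(\beta-5)(\beta+10)}{6(\beta+3)(2\beta+5)}$, $\beta>5$ | $\frac{\beta}{3\beta+1}$, $\beta>1$ (sharp) |
| sub-exponential | $j^{-\beta}$ | $\frac{(\beta-5)(\beta+9)}{6(\beta+3)(2\beta+5)}$, $\beta>5$ | $\frac{\beta}{3\beta+1}-\epsilon$, $\beta>1$ |
| bounded; sub-exponential | exponential | $\frac1{10}$; $\frac9{100}$ | $\frac13-\epsilon$ |
| $\theta$ moments | exponential | $\frac{\theta-7}{10\theta-4}$, $\theta>7$ | $\frac{\theta-3}{3\theta+1}-\epsilon$, $\theta>3$ |
| $\theta$ moments | arbitrary | none | $\frac{\theta-1}{14\theta-4}-\epsilon$, $\theta>1$ |

With an additional sub-Gaussian condition on the features, their Appendix A reaches exponents up to $1/6$.

### 1.1 Related work

*Covariate shift.* Importance weighting for this problem goes back to Shimodaira (2000). Ma et al. (2023) and Wang (2026) study estimation by KRR under shift. The modulus in Theorem 4.2 is related to the transfer exponent of Hanneke and Kpotufe (2019).

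*Nonparametric inference.* The bootstrap used here was introduced for unweighted KRR by Singh and Vijaykumar (2023). Shang and Cheng (2013) treat smoothing splines, and Tuo and Zou (2024) treat linear functionals of KRR. Expanding a bootstrap quantile to compute coverage is classical (Hall, 1992). So is the bias that leverage causes in squared residuals (Chesher and Jewitt, 1987), which drives our lower bound.

*Gaussian approximation on balls.* Götze et al. (2019) established the Hilbert–Schmidt scale for comparing Gaussian squared norms, with quadratic dependence on a shift. Rates of order $1/n$ on centered balls are due to Bentkus and Götze (1997) and Götze and Zaitsev (2014). Our main external tool is the dimension-free version in the recent preprint of Naumov et al. (2026), restated as Lemma A.1. It concerns a fixed radius. We reduce the data-dependent bootstrap radius to that case by enlarging the Hilbert space.

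### 1.2 Notations

We write $\|\cdot\|$ for the RKHS norm and for operator norms, and $|\cdot|$ for the Euclidean norm. The $L^2(P)$ and $L^2(Q)$ norms are $\|\cdot\|_P$ and $\|\cdot\|_Q$. The $j$th largest eigenvalue of an operator $A$ is $\mu_j(A)$. Unless stated otherwise, constants $c,C>0$ depend only on $\alpha$, the noise constants, $\underline w$, $\|g_*\|$, and the exponents $p$ or $\epsilon$ below.

## 2 Problem Formulation and Preliminaries

Let $Y=f_*(X)+\varepsilon$ with $\mathbb E[\varepsilon\mid X]=0$ and $X\sim P$. Let $\mathsf H$ be a separable RKHS containing $f_*$. Its kernel $k$ is measurable and bounded, normalized so that $k(x,x)\le1$. Put $k_x=k(x,\cdot)$ and $k_i=k_{X_i}$. The operators $L_P=\mathbb E_P[k_X\otimes k_X]$ and $L_Q=\mathbb E_Q[k_X\otimes k_X]$ on $\mathsf H$ have trace at most one.

Given positive weights $w_i$ and $\lambda>0$, the weighted KRR estimator is
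$$\hat f=R\,\frac1n\sum_iw_iY_ik_i,\qquad R=(T_n+\lambda)^{-1},\qquad T_n=\frac1n\sum_iw_i\,k_i\otimes k_i .$$

## 3 Inference Procedure

The estimation error has the exact decomposition
$$\sqrt n(\hat f-f_*)=\sum_i\varepsilon_ia_i-b,\qquad a_i=n^{-1/2}w_iRk_i,\qquad b=\sqrt n\,\lambda Rf_* .$$
Let $\hat\varepsilon_i=Y_i-\hat f(X_i)$, and draw $z\sim N(0,I-\mathbf 1\mathbf 1^\top/n)$ independently of the data. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\|\sum_iz_i\hat\varepsilon_ia_i\|_Q^2$, where $\alpha\in(0,1)$ is fixed. Define
$$\mathsf{CS}_\alpha=\{f:n\|\hat f-f\|_Q^2\le\hat q\},\qquad \mathrm{err}=|\mathbb P(f_*\notin\mathsf{CS}_\alpha)-\alpha| .$$
For $w_i=\min\{\rho(X_i),\tau\}$ this is the ball in Theorem 4.1 of Hou and Xia. The test rejects when $f_0\notin\mathsf{CS}_\alpha$, so $\mathrm{err}$ is also its size distortion.

## 4 Theoretical Guarantees

### 4.1 Assumptions

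**Assumption 4.1 (noise).** Almost surely, $\mathbb E[\varepsilon^2\mid X]\ge\underline\sigma^2>0$, and $\mathbb E[|\varepsilon|^p\mid X]\le m_p<\infty$ for every $p$.

**Assumption 4.2 (weights).** We have $\underline w\le w_i\le\tau$, where $0<\underline w\le1\le\tau$. The weights are measurable with respect to the $\sigma$-field $\mathcal X$ generated by $X_1,\dots,X_n$ and any auxiliary data independent of the sample.

**Assumption 4.3 (source condition).** We have $f_*=L_P^sg_*$ for some $g_*\in\mathsf H$ and $s\in[0,1/2]$.

These assumptions hold throughout, and they follow from those of Hou and Xia. Their source condition uses an operator dominated by a multiple of $L_P$. By the Löwner–Heinz inequality and Douglas's range inclusion lemma, it implies ours with exponent $\min(s,1/2)$. Their corollaries assume $s\ge1/2$. When $\rho$ is not bounded below, Assumption 4.2 is met by clipping on both sides, or by taking $w_i\equiv1$.

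### 4.2 General coverage guarantee

Let $\sigma_i^2=\mathbb E[\varepsilon_i^2\mid X_i]$ and $u_i=\lambda(Rf_*)(X_i)$. Let $V=\sum_i\sigma_i^2a_i\otimes a_i$, acting on $L^2(Q)$. Its spectrum enters through
$$\Lambda=\|V\|_{\rm HS},\qquad \Lambda_4^2=\sum_{j>4}\mu_j(V)^2,\qquad \chi=\Lambda/\Lambda_4\in[1,\infty].$$
The bias is measured by
$$\mathfrak b=\|b\|_Q^2/\Lambda,\qquad \ell^2=\langle b,Vb\rangle_Q/\Lambda^2\le\mathfrak b .$$
The influence of single observations is measured by
$$\delta^2=\Lambda^{-2}\sum_i\sigma_i^4\|a_i\|_Q^4,\qquad h=\tau\max_i\Big\{\frac\tau n\langle k_i,Rk_i\rangle+u_i^2\Big\}.$$
Finally, the *mean gap* is
$$\Delta=\mathfrak b+\Lambda^{-1}\sum_i\|a_i\|_Q^2\,\mathbb E[\varepsilon_i^2-\hat\varepsilon_i^2\mid\mathcal X].$$

**Theorem 4.1 (conditional coverage).** Suppose $\Lambda>0$. For $p\ge2$ and $U\ge1$, put
$$\eta=\delta(\delta+\ell+\mathfrak b),\qquad \mathcal R=\ell^2+U^{-p}+U^2\{h+\min(\eta^{2/5},\chi^{3/2}\eta)\}.$$
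Then $\alpha_{\mathcal X}=\mathbb P(f_*\notin\mathsf{CS}_\alpha\mid\mathcal X)$ satisfies:

(a) $|\alpha_{\mathcal X}-\alpha|\le C(|\Delta|+\mathcal R)$.

(b) If $\Delta\ge0$, then $\alpha_{\mathcal X}-\alpha\ge c\min(\Delta,1)-C\mathcal R$.

(c) If $\Delta>0$ and $h\le2$, then $1-\alpha_{\mathcal X}\le C(1+\ell^2)/\Delta^2$.

Every quantity involving $Q$ is normalized by $\Lambda$. A severe shift inflates the bias and the variance together, and this is why compatibility conditions can be dropped.

### 4.3 Validity for general kernels and targets

Let $\mathsf H_0=(\ker L_P)^\perp$, and define
$$\omega(t)=\sup\{\|f\|_Q^2:\ f\in\mathsf H_0,\ \|f\|\le1,\ \|f\|_P^2\le t\}.$$

**Theorem 4.2 (general shift).** Let $s=1/2$, let $\tau$ be fixed, and suppose $\iint k^2\,dP\,dQ>0$. Write $r=n\lambda^2$, and assume that $n^{-1/2}\le r\le1$ and
$$\omega\big((r^{-4}+\log n)/n\big)\le r^{10}.\tag{4.1}$$
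Then $\mathrm{err}\le Cr^{1-\epsilon}$ for each $\epsilon\in(0,1)$, where $C$ may also depend on $k,P,Q,\tau$. In particular:

(a) There is always a sequence $\lambda_n\to0$ along which $\mathrm{err}\to0$ and the radius tends to zero in probability.

(b) If $Q\ll P$ and $\mathbb E_P\rho^\theta<\infty$ for some $\theta>1$, then a suitable $\lambda_n$ gives $\mathrm{err}\lesssim n^{-(\theta-1)/(14\theta-4)+\epsilon}$.

The condition on $\iint k^2$ excludes only the case in which $\hat f$ and $f_*$ both vanish in $L^2(Q)$. Part (a) allows $Q$ to be singular to $P$. In that case it is the source condition that identifies $f_*$ under $Q$.

### 4.4 Finite-sample bounds for coverage probability

Now let $w_i=w(X_i)$ for a deterministic function $w$ with values in $[\underline w,\tau]$. Put $T=\mathbb E T_n$ and
$$K=1\vee\|L_Q^{1/2}(T+\lambda)^{-1/2}\|^2,\quad N=\operatorname{tr}T(T+\lambda)^{-1},\quad N_\infty=\sup_x\langle k_x,(T+\lambda)^{-1}k_x\rangle\le\frac1\lambda .$$

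**Theorem 4.3 (explicit bound).** Suppose $n\ge C_1\tau N_\infty\log n$, with the absolute constant $C_1$ of Lemma A.3. Assume one of the following.

(i) We have $w\le\rho$, and $J:=\#\{j:\mu_j(T)\ge3\lambda\}\ge5$. Here $\tau$ may grow with $n$.

(ii) The function $w$ is fixed, $L_Q^{1/2}L_PL_Q^{1/2}$ has rank at least five, and $\lambda$ is sufficiently small. Here $J:=1$, and $C$ may also depend on $k,P,Q,w$.

Then, for each $\epsilon\in(0,1)$,
$$\mathrm{err}\le C\left\{\frac K{\sqrt J}\Big(n\lambda^{1+2s}+\frac{\tau^2N_\infty N}n\Big)+\Big(\frac{K^2\tau^3N_\infty N}{nJ}\Big)^{1-\epsilon}\right\}.\tag{4.2}$$

**Remark 1 (comparison).** Assume the hypotheses of Hou and Xia's Theorem 4.1 and Propositions 4.1–4.5, with tolerance $1/n$ as in their corollaries. Let $\mathcal N=\operatorname{tr}L_Q(L_Q+\lambda)^{-1}$. Then $K\lesssim1$. Since $T\preceq L_Q\preceq K(T+\lambda)$,
$$\#\{j:\mu_j(L_Q)\ge4K\lambda\}\le J\le\tfrac43N\le\tfrac43\mathcal N.\tag{4.3}$$
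Their spectral conditions therefore give $J\asymp N\asymp\mathcal N$. With $\epsilon=1/2$, (4.2) becomes
$$\mathrm{err}\lesssim\frac{n\lambda^{1+2s}}{\sqrt{\mathcal N}}+\frac{\tau^2\sqrt{\mathcal N}}{n\lambda}+\Big(\frac{\tau^3}{n\lambda}\Big)^{1/2}.$$
Their bias, feasible-bootstrap and bootstrap-coupling terms alone contribute at least a constant times
$$(\tau n\lambda^{1+2s})^{1/2}+\frac{\tau^{3/2}\mathcal N}{\sqrt{n\lambda}}+\Big(\frac{\tau^4}{n\lambda}\Big)^{1/4}$$
to their bound. Term by term, ours is at most the square of theirs.

### 4.5 Examples

In this section the model and $\tau$ are fixed, and constants may depend on them.

**Corollary 4.1 (spectral decay).** Let $\rho\ge\underline w$ and $w=\min(\rho,\tau)$, and write $\mu_j=\mu_j(L_Q)$.

(a) Suppose $\rho$ is bounded, $\mu_j\asymp j^{-\beta}$ with $\beta>1$, and $s>0$. Then $\lambda=n^{-2\beta/(2\beta+2s\beta+1)}$ gives $\mathrm{err}\lesssim\lambda^s$. For $s=1/2$ this reads
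$$\mathrm{err}\lesssim n^{-\beta/(3\beta+1)}.$$

(b) If boundedness of $\rho$ is weakened to finiteness of all its moments, (a) holds with an extra factor $n^\epsilon$.

(c) Suppose $s=1/2$, $\mathbb E_P\rho^\theta<\infty$, and $0<\mu_j\lesssim j^{-1/d}$ with $d\in(0,1)$ and $(1-d)\theta>3$. Then $\lambda=n^{-2\theta/((3+d)\theta+1)}$ gives
$$\mathrm{err}\lesssim n^{-\frac{(1-d)\theta-3}{(3+d)\theta+1}+\epsilon}.$$

For exponential decay, $d$ can be taken arbitrarily small. If $\rho$ also has all moments, $\theta$ can be taken arbitrarily large. This gives the third and fourth rows of the table.

**Corollary 4.2 (Matérn and Gaussian kernels).** Let the covariate space be $[0,1]^D$, and let $P$ have a density bounded above and below.

(a) Let $\mathsf H$ be norm-equivalent to the Sobolev space of order $m$, with $\beta=2m/D>1$. Let $\rho$ and $w$ be as in Corollary 4.1(a), allow any $s\in[0,1/2]$, and put $\beta'=(1+2s)\beta$. Then $\lambda=n^{-2\beta/(\beta'+2)}$ gives $\mathrm{err}\lesssim n^{-(\beta'-1)/(\beta'+2)}$.

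(b) Let $k$ be a Gaussian kernel, let $w$ be fixed, and let $Q$ be any law on the cube with at least five support points. For every $f_*\in\mathsf H$, the choice $\lambda=n^{-2}$ gives $\mathrm{err}\lesssim n^{-1+\epsilon}$.

### 4.6 A matching lower bound

Fix $\beta>1$, and partition $[0,1]$ into intervals $I_j$ of lengths $p_j\propto j^{-\beta}$. Let $P=Q$ be uniform, $k(x,x')=\sum_j1_{I_j}(x)1_{I_j}(x')$ and $f_*=1_{I_1}$. Let $\varepsilon$ be an independent random sign. This model satisfies the conditions of Corollary 4.1(a) with $s=1/2$.

**Theorem 4.4 (sharpness).** In this model there is $c=c(\alpha,\beta)>0$ such that, for all large $n$, every $\lambda>0$ and every truncation level,
$$\mathbb P(f_*\notin\mathsf{CS}_\alpha)\ge\alpha+c\,n^{-\beta/(3\beta+1)}.$$

A large $\lambda$ biases the center, and a small $\lambda$ shrinks the residuals. Both effects lower the coverage, so they cannot cancel.

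## 5 Discussion

*Unknown density ratio.* Theorem 4.2 applies to any clipped weights computed from covariates, and they need not estimate $\rho$ consistently. The norm $\|\cdot\|_Q$ must still be computable.

*Scope of sharpness.* Theorem 4.4 concerns this procedure under eigenvalue assumptions alone, and its kernel is discontinuous. Corollary 4.2 shows that more regular kernels allow faster rates. We do not claim that the other exponents are optimal.

*Tuning.* As in Hou and Xia, the choices of $\lambda$ undersmooth and depend on population quantities. Data-driven choices are not covered.

## Appendix A. Proofs of Main Results

We use three lemmas. The first is quoted, and the other two are proved in Appendix B.

**Lemma A.1 (Naumov et al., 2026, Theorem 2.1).** Let $Z_i$ be finitely many independent centered elements of a separable real Hilbert space, with finite fourth moments. Suppose the covariance $\Sigma$ of their sum has rank at least five, and let $Z\sim N(0,\Sigma)$. Put
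$$v=\|\Sigma\|_{\rm HS},\qquad \varkappa^2=v^{-2}\sum_{j>4}\mu_j(\Sigma)^2,\qquad \gamma=v^{-2}\sum_i\mathbb E\|Z_i\|^4 .$$
Then for every center $a$, with an absolute constant $C$,
$$\sup_y\Big|\mathbb P\big(\|\textstyle\sum_iZ_i-a\|^2\le y\big)-\mathbb P(\|Z-a\|^2\le y)\Big|\le\dfrac C{\varkappa^{3/2}}\Big\{\gamma+\sqrt\gamma\,\dfrac{\|\Sigma^{1/2}a\|+\|a\|^2}v\Big\}.$$

For a matrix $A\succeq0$, a vector $l$ and a standard Gaussian vector $g$, define
$$F(x,A,l)=\mathbb P(g^\top Ag-\operatorname{tr}A+l^\top g\le x).$$
Let $q(A)$ be the $(1-\alpha)$-quantile of $F(\cdot,A,0)$. Chebyshev's inequality gives $|q(A)|\le C\|A\|_{\rm HS}$.

**Lemma A.2.** Let $V\succeq0$ have $\|V\|_{\rm HS}=1$, and put $F=F(\cdot,V,0)$ and $q=q(V)$. There are $c_0,C>0$, depending only on $\alpha$, with the following properties.

(a) For $|x-q|\le c_0$, we have $C^{-1}\le F'(x)\le C$, $|F''(x)|\le C$ and $|F(x,V,l)-F(x)|\le C|l|^2$.

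(b) There is a symmetric $M$ with $\|M\|_{\rm HS}\le C$ such that, for all $A\succeq0$,
$$|q(A)-q-\operatorname{tr}M(A-V)|\le C\|A-V\|_{\rm HS}^2 .$$

**Lemma A.3.** In the setting of Section 4.4, there is an absolute constant $C_1$ such that, if $n\ge C_1\tau N_\infty\log n$, then with probability at least $1-1/n$,
$$\tfrac12(T+\lambda)\preceq T_n+\lambda\preceq\tfrac32(T+\lambda).$$

We also use the inequalities of Whittle (1960). For independent centered $\xi_i$ whose moments of order $2p$ are uniformly bounded,
$$\|c^\top\xi\|_{L^p}\le C|c|,\qquad \|\xi^\top A\xi-\mathbb E\xi^\top A\xi\|_{L^p}\le C\|A\|_{\rm HS}.\tag{A.1}$$

*Matrix notation.* Define $\Phi:\mathbb R^n\to\mathsf H$ by $\Phi e_i=\sqrt{w_i/n}\,k_i$, so that $T_n=\Phi\Phi^*$. Put
$$\tilde S=\Phi^*R\Phi\preceq I,\qquad \tilde G=\Phi^*RL_QR\Phi,\qquad G_{ij}=\frac{\sigma_i\sigma_j\langle a_i,a_j\rangle_Q}\Lambda=\frac{\sigma_i\sigma_j\sqrt{w_iw_j}\,\tilde G_{ij}}\Lambda .$$
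The matrix $G$ has the same nonzero spectrum as $V/\Lambda$. Hence
$$\|G\|_{\rm HS}=1,\qquad \delta^2=\sum_iG_{ii}^2\le1,\qquad 1\le\operatorname{tr}G\le\sqrt n\,\delta .\tag{A.2}$$
The matrix $\tilde G$ has the same nonzero spectrum as $L_Q^{1/2}RT_nRL_Q^{1/2}$, and $\|T_n\|\le\tau$. Therefore
$$\mu_j(V)\ge c\,\mu_j(\tilde G)\ge c(\tau+\lambda)^{-2}\mu_j(L_Q^{1/2}T_nL_Q^{1/2}).\tag{A.3}$$

Let $S_{ij}=n^{-1}w_j\langle k_i,Rk_j\rangle=\sqrt{w_j/w_i}\,\tilde S_{ij}$. Then $\hat\varepsilon=\varepsilon-d$ with $d=S\varepsilon-u$, and $\|S\|^2\le\tau/\underline w$. Since $RT_nR\preceq R$, both $S_{ii}$ and $\sum_jS_{ij}^2$ are at most $\tau\langle k_i,Rk_i\rangle/n$. So $y_i:=\hat\varepsilon_i^2-\varepsilon_i^2=d_i^2-2\varepsilon_id_i$ satisfies
$$|\mathbb E[y_i\mid\mathcal X]|\le C\{\tau\langle k_i,Rk_i\rangle/n+u_i^2\}.\tag{A.4}$$

### A.1 Proof of Theorem 4.1

We condition on $\mathcal X$ and rescale the $L^2(Q)$ norm so that $\Lambda=1$. Parts (a) and (b) are trivial unless $\mathcal R$ is small, so in all three parts we may assume $h\le2$. Put $\xi_i=\varepsilon_i/\sigma_i$ and $l_i=-2\sigma_i\langle a_i,b\rangle_Q$, so that $|l|=2\ell$.

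The bootstrap covariance, an operator on the span of the $a_i$ in $L^2(Q)$, is
$$\hat V=\sum_i\hat\varepsilon_i^2\,a_i\otimes a_i-\bar a\otimes\bar a,\qquad \bar a=n^{-1/2}\sum_i\hat\varepsilon_ia_i .$$
We have $\hat q=\operatorname{tr}\hat V+q(\hat V)$. Expanding the square gives
$$n\|\hat f-f_*\|_Q^2-\hat q=\Delta+\sum_{i\ne j}G_{ij}\xi_i\xi_j+l^\top\xi-\sum_i\|a_i\|_Q^2(y_i-\mathbb Ey_i)+\|\bar a\|_Q^2-q(\hat V).\tag{A.5}$$

*Step 1: moment bounds.* By (A.1), $\|d_i\|_{L^p}+\|y_i\|_{L^p}\le C\sqrt h$. For a diagonal matrix $D$ with $|D_{ii}|\le CG_{ii}$,
$$\sum_iD_{ii}y_i=\varepsilon^\top(S-2I)^\top DS\varepsilon+2u^\top D(I-S)\varepsilon+u^\top Du .$$
Here $\|DS\|_{\rm HS}^2+|Du|^2\le C\delta^2h/\tau$ and $\|S\|\le C\sqrt\tau$. So (A.1) gives
$$\Big\|\sum_iD_{ii}(y_i-\mathbb Ey_i)\Big\|_{L^p}\le C\delta\sqrt h .\tag{A.6}$$
Next, $\|\bar a\|_Q^2\le Cn^{-1}(\xi^\top G\xi+|d|^2)$, and $\operatorname{tr}G/n\le\delta^2$ by (A.2). Moreover,
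$$\Big\|\sum_i(\varepsilon_i^2-\sigma_i^2)a_i\otimes a_i\Big\|_{\rm HS}^2=\sum_{i,j}G_{ij}^2(\xi_i^2-1)(\xi_j^2-1),\qquad \Big\|\sum_iy_i\,a_i\otimes a_i\Big\|_{\rm HS}^2\le C\sum_i(G^2)_{ii}\,y_i^2 .$$
The matrix $(G_{ij}^2)$ is positive semidefinite with trace $\delta^2$, and $\sum_i(G^2)_{ii}=1$. Hence
$$\big\|\,\|\bar a\|_Q^2+\|\hat V-V\|_{\rm HS}^2\big\|_{L^p}\le C(\delta^2+h).\tag{A.7}$$
It follows that (A.5) equals $\Delta$ plus a variable of $L^2$ norm at most $C(1+\ell)$. Markov's inequality proves (c).

From now on $\mathcal R$ is small. In particular $\eta\le1$ and $U^2\delta^2\le U^2\eta\le\mathcal R$.

*Step 2: linearizing the radius.* Take $M$ from Lemma A.2(b), and put $M_i=\langle a_i,Ma_i\rangle_Q$. Then $|M_i|\le CG_{ii}$ and $\sum_i|M_i|\le C\operatorname{tr}(|M|V)\le C$. Also
$$\operatorname{tr}M(\hat V-V)=\sum_iM_i\sigma_i^2(\xi_i^2-1)+\sum_iM_iy_i-\langle\bar a,M\bar a\rangle_Q .$$
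By (A.4), (A.6) and (A.7), the last two terms have $L^p$ norm at most $C(\delta^2+h)$. Define
$$c_i=-G_{ii}-M_i\sigma_i^2,\qquad \phi_i=c_i\min(\xi_i^2,U)+|c_i|U\in[0,CUG_{ii}],$$
$$W=\xi^\top G\xi-\operatorname{tr}G+l^\top\xi+\sum_i(\phi_i-\mathbb E\phi_i).$$
By Assumption 4.1, every fixed $L^m$ norm of $(\xi_i^2-U)_+$ is $O(U^{-p-1})$. So (A.1) shows that $\sum_ic_i(\xi_i^2-1)-\sum_i(\phi_i-\mathbb E\phi_i)$ has $L^p$ norm at most $CU^{-p-1}$. Thus (A.5) becomes
$$n\|\hat f-f_*\|_Q^2-\hat q=W+\Delta-q+\mathrm{Rem},\qquad \|\mathrm{Rem}\|_{L^p}\le C(\delta^2+h+U^{-p-1})\le C\mathcal R/U .$$
In particular,
$$\mathbb P(|\mathrm{Rem}|>\mathcal R)\le CU^{-p}\le C\mathcal R.\tag{A.8}$$

*Step 3: writing $W$ as a squared distance.* Fix $t\in[0,1]$. Let $\varsigma_i$ be independent random signs and $g_j''$ independent standard Gaussian vectors in $\mathbb R^5$, all independent of the data. In $L^2(Q)\oplus\mathbb R^n\oplus\mathbb R^5$, set
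$$Z_i=(\varepsilon_ia_i,\ \varsigma_i\sqrt{\phi_i}\,e_i,\ 0)\quad(i\le n),\qquad Z_{n+j}=(0,\ 0,\ \sqrt{t/m}\,g_j'')\quad(j\le m),$$
and take the center $a=(b,0,0)$. These summands are independent and centered. With $\Xi$ a chi-squared variable on five degrees of freedom, independent of $W$,
$$\Big\|\sum_iZ_i-a\Big\|^2=W+t\Xi+\Big(\operatorname{tr}G+\mathfrak b+\sum_i\mathbb E\phi_i\Big).$$
The covariance of the sum is $\Sigma=V\oplus\operatorname{diag}(\mathbb E\phi_i)\oplus tI_5$. For large $m$, the quantities in Lemma A.1 satisfy
$$1\le v\le C,\qquad \varkappa\ge c\max(\chi^{-1},t),\qquad \gamma\le CU^2\delta^2,\qquad \|\Sigma^{1/2}a\|=\ell,\qquad \|a\|^2=\mathfrak b .$$

After the same constant is subtracted, the Gaussian squared distance has distribution function $\mathbb EF(x-\Theta-t\Xi,G,l)$. Here $\Theta=\sum_i(\mathbb E\phi_i)(g_i'^2-1)$ for independent standard Gaussians $g_i'$. It is centered, with variance at most $CU^2\delta^2$. For $|x-q|\le c_0/2$ and all real $y$,
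$$|F(x-y,G,l)-F(x)+yF'(x)|\le C(y^2+\ell^2).$$
This follows from Lemma A.2(a) when $|y|\le c_0/2$, and is trivial otherwise. For these $x$, Lemma A.1 now yields
$$|\mathbb P(W+t\Xi\le x)-F(x)|\le C\{\max(\chi^{-1},t)^{-3/2}U^2\eta+t+\ell^2\}.$$

Choose $t=0$ if $\chi^{3/2}\eta\le\eta^{2/5}$, and $t=\eta^{2/5}$ otherwise. In both cases $tU\le\mathcal R$. We also have
$$\mathbb P(W+t\Xi\le x)\le\mathbb P(W\le x)\le\mathbb P(W+t\Xi\le x+tU)+CU^{-p}.$$
Consequently $|\mathbb P(W\le x)-F(x)|\le C\mathcal R$ for $|x-q|\le c_0/4$.

*Step 4: conclusion.* Combine this with (A.8). If $|\Delta|\le c_0/8$, then
$$1-\alpha_{\mathcal X}=F(q-\Delta)+O(\mathcal R).$$
If $\Delta>c_0/8$, monotonicity gives $1-\alpha_{\mathcal X}\le F(q-c_0/8)+C\mathcal R$. Since $F(q)=1-\alpha$ and $F'\asymp1$ near $q$, parts (a) and (b) follow. ∎

### A.2 Proof of Theorem 4.2

We may assume that $n$ is large. We have $f_*\in\mathsf H_0$ and, almost surely, $k_i\in\mathsf H_0$. So we work in $\mathsf H_0$, with $L_Q$ replaced by its compression to that space.

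Let $\mu_0=C_1\log n/n\le\lambda$ and $\mu=r^{-4}/n$. Apply Lemma A.3 with unit weights and regularization $\mu_0$. It gives an event $\mathcal E$, of probability at least $1-1/n$, on which
$$L_P\preceq(2/\underline w)T_n+\mu_0.\tag{A.9}$$
We work on $\mathcal E$. Since $\operatorname{tr}(L_QL_P)=\iint k^2\,dP\,dQ>0$, (A.3) and (A.9) give $\Lambda\asymp\|\tilde G\|_{\rm HS}\ge c$.

Let $\Pi$ be the spectral projection of $T_n$ onto $[0,\mu]$. By scaling, $\omega(at)\le a\,\omega(t)$ for $a\ge1$. Hence (A.9) and (4.1) give
$$\|\Pi L_Q\Pi\|\le C\omega(\mu+\mu_0)\le Cr^{10}.\tag{A.10}$$

*Influence.* Let $\Omega$ be the spectral projection of the matrix $\Phi^*\Phi$ onto $(\mu,\infty)$. Then $\Phi(I-\Omega)=\Pi\Phi$. With $A=R\Pi L_Q\Pi R$, this gives
$$\tilde G_{ii}\le2(\Omega\tilde G\Omega)_{ii}+2\langle\Phi e_i,A\Phi e_i\rangle .$$
Since $|\Omega e_i|^2\le(\Phi^*\Phi)_{ii}/\mu\le\tau r^4$, the Cauchy–Schwarz inequality yields
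$$\sum_i(\Omega\tilde G\Omega)_{ii}^2\le\tau r^4\|\tilde G\|_{\rm HS}^2 .$$
For the other term, use $\|\Phi e_i\|^2\le\tau/n$, $\|\Pi\Phi\|^2\le\mu$ and $\operatorname{tr}L_Q\le1$:
$$\sum_i\langle\Phi e_i,A\Phi e_i\rangle^2\le\frac{\tau\mu}n\|A\|_{\rm HS}^2\le\frac{\tau\mu}{n\lambda^4}\|\Pi L_Q\Pi\|\le Cr^4 .$$
Therefore $\delta\le Cr^2$.

*Bias.* By polar decomposition, the source condition gives $f_*=\mathbb E_P[\psi(X)k_X]$ with $\|\psi\|_P\le\|g_*\|$. Write $f_*=\Phi x+\zeta$, where $x_i=\psi(X_i)/\sqrt{nw_i}$. Then $\mathbb E|x|^2\le C$. Since $\Phi x=n^{-1}\sum_i\psi(X_i)k_i$, we also have $\mathbb E\|\zeta\|^2\le C/n$. So
$$Y_*:=\|(T_n+\mu)^{-1/2}f_*\|\le|x|+\|\zeta\|/\sqrt\mu$$
satisfies $\mathbb EY_*^2\le C$. Using $T_n+\mu\preceq2T_n+\mu\Pi$,
$$\|b\|_Q^2\le rY_*^2\big(2\|\tilde G\|+\mu\lambda^{-2}\|\Pi L_Q\Pi\|\big).$$
As $r\mu\lambda^{-2}=r^{-4}$, (A.10) gives $\mathfrak b\le CrY_*^2$.

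*Residuals.* By (A.9) and the source condition, $u_i^2\le\lambda\langle f_*,Rf_*\rangle\le C\lambda$. Thus $h\le C/(n\lambda)=C/\sqrt{nr}$. By (A.2) and (A.4),
$$h+|\Delta-\mathfrak b|\le Ch\operatorname{tr}G\le C\delta/\sqrt r\le Cr .$$

*Conclusion.* If $\mathfrak b\le1$, then $\eta\le\delta^2+2\delta\sqrt{\mathfrak b}$, and Young's inequality gives $\eta^{2/5}\le C(\delta^{1/2}+\mathfrak b)$. Apply Theorem 4.1(a) with $U=r^{-\epsilon/2}$ and $p=2/\epsilon$ to get
$$|\alpha_{\mathcal X}-\alpha|\le Cr^{-\epsilon}(r+\mathfrak b).$$
This bound is trivial if $\mathfrak b>1$. Taking expectations proves $\mathrm{err}\le Cr^{1-\epsilon}$.

For (a), suppose $f_j\in\mathsf H_0$ is bounded and $\|f_j\|_P\to0$. Then $f_j\to0$ weakly, hence pointwise, and dominated convergence gives $\|f_j\|_Q\to0$. So $\omega(t)\to0$ as $t\to0$. For each fixed $r$, (4.1) therefore holds for all large $n$. It thus holds along some sequence $r_n\to0$ with $r_n\ge n^{-1/2}$. For the radius, Markov's inequality gives $\hat q\le\operatorname{tr}\hat V/\alpha$. On $\mathcal E$ we have $\mathbb E[\operatorname{tr}\hat V\mid\mathcal X]\le C\operatorname{tr}\tilde G\le C/\lambda$. Hence $\hat q/n\to0$ in probability.

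For (b), Hölder's inequality and $\sup|f|\le\|f\|$ give
$$\|f\|_Q^2\le C\|f\|_P^{2-2/\theta}\|f\|^{2/\theta}.\tag{A.11}$$
So $\omega(t)\le Ct^{1-1/\theta}$. For large $n$, (4.1) then holds when $r$ is a large multiple of $n^{-(\theta-1)/(14\theta-4)}$. ∎

### A.3 Proof of Theorem 4.3

Put $B=n\lambda^{1+2s}$, $\pi=\tau N_\infty/n$, and
$$E_1=K(B+\tau\pi N)/\sqrt J,\qquad E_2=K^2\tau^2\pi N/J .$$
We may assume that $E_1+E_2$ is small. In both cases $N\ge J/2$, and $\tau N_\infty\ge N$. Hence $\tau\pi\le2E_2$, $\tau\pi B\le2E_1^2$ and $1/n\le CE_2$.

Work on the event $\mathcal E$ of Lemma A.3. There $R\preceq2(T+\lambda)^{-1}$, so $\hat N=\operatorname{tr}\tilde S$ satisfies $\mathbb E[\hat N1_{\mathcal E}]\le2N$.

*Variance.* In case (i), $L_Q\succeq T\succeq(2T_n-\lambda)/3$. Thus $\tilde G$ dominates a matrix with eigenvalues
$$\frac{x(2x-\lambda)}{3(x+\lambda)^2},$$
where $x$ runs over the eigenvalues of $\Phi^*\Phi$. This expression is at least $1/12$ for $x\ge\lambda$, and $\mu_J(T_n)\ge(\mu_J(T)-\lambda)/2\ge\lambda$. So $\mu_J(V)\ge c$ by (A.3). In case (ii), (A.3) and $T_n\succeq(\underline wL_P-\lambda)/2$ give $\mu_5(V)\ge c$. In both cases,
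$$\Lambda\ge\Lambda_4\ge c\sqrt J .$$

*Influence and bias.* Since $L_Q\preceq2K(T_n+\lambda)$, we have $\tilde G\preceq2K\tilde S$. Hence
$$\|a_i\|_Q^2\le2Kw_i\tilde S_{ii},\qquad \tilde S_{ii}\le\min(1,2\pi).$$
The source condition and $R\preceq C(L_P+\lambda)^{-1}$ give $n\lambda^2\langle f_*,Rf_*\rangle\le CB$. Consequently
$$\|b\|_Q^2\le CKB,\qquad u_i^2\le CBN_\infty/n,\qquad \sum_iw_iu_i^2=n\lambda^2\langle Rf_*,T_nRf_*\rangle\le CB .$$
With (A.4), these estimates yield
$$|\Delta|\le\frac{CK(B+\tau\pi\hat N)}{\sqrt J},\qquad \chi\mathfrak b\le CE_1,\qquad \chi^2\delta^2\le CE_2\frac{\hat N}N,\qquad h\le C(E_2+E_1^2).$$

*Conclusion.* Since $\ell^2\le\mathfrak b\le1$,
$$U^2\chi^{3/2}\eta\le U^2\chi^2\delta^2+2U^2\chi\delta\sqrt{\chi\mathfrak b}\le2U^4\chi^2\delta^2+\chi\mathfrak b .$$
Apply Theorem 4.1(a) with $U=(E_1+E_2)^{-\epsilon/4}$ and $p=4/\epsilon$, and take expectations. The result is $\mathrm{err}\le C(E_1+E_2^{1-\epsilon})$. ∎

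### A.4 Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, use case (i) of Theorem 4.3 with $N_\infty\le1/\lambda$.

In (a), $K\lesssim1$, and (4.3) gives $N\asymp J\asymp\lambda^{-1/\beta}$. Since $n=\lambda^{-1-s-1/(2\beta)}$, the bound (4.2) is at most
$$C\big(\lambda^s+\lambda^{(s+1/(2\beta))(1-\epsilon)}\big).$$
Taking $\epsilon$ small proves (a).

If $\rho$ has $\theta$ moments, (A.11) and Young's inequality give $K\lesssim\lambda^{-1/\theta}$. For (b), take $\theta$ arbitrarily large and use (4.3) again. For (c), note that $N\lesssim\lambda^{-d}$ and $J\to\infty$. The bound becomes
$$C\big\{n\lambda^{2-1/\theta}+(n\lambda^{1+d+2/\theta})^{-1+\epsilon}\big\},$$
and substituting $\lambda$ gives the claim.

For Corollary 4.2, the Gagliardo–Nirenberg inequality gives $\sup|f|\le C\|f\|_P^{1-1/\beta}\|f\|^{1/\beta}$. Hence $N_\infty\lesssim\lambda^{-1/\beta}$. This bound and the Sobolev decay $\mu_j\asymp j^{-\beta}$ are standard; see Fischer and Steinwart (2020).

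In (a), $N\asymp J\asymp n^{2/(\beta'+2)}$. The bound (4.2) is at most a constant times
$$nN^{-\beta'-1/2}+N^{3/2}/n+(N/n)^{1-\epsilon},$$
which has the stated order for small $\epsilon$.

In (b), $\mathsf H$ embeds in every Sobolev space. So $K$, $N$ and $N_\infty$ are $O(n^{2/\beta})$ for every $\beta>1$. The operator $L_P$ is injective, and $L_Q$ has rank at least five by strict positive definiteness. Case (ii) with $s=0$ gives the claim. ∎

### A.5 Proof of Theorem 4.4

The weights are constant and can be absorbed into $\lambda$, so take $w_i=\tau=1$. Let $\hat p_j$ be the empirical frequency of $I_j$, and put
$$v_j=\frac{p_j\hat p_j}{(\hat p_j+\lambda)^2},\qquad h_j=\frac1{n(\hat p_j+\lambda)},\qquad \bar u=\frac\lambda{\hat p_1+\lambda}.$$
The $v_j$ are the eigenvalues of $V$. Also $\|b\|_Q^2=np_1\bar u^2$ and $h\le2$. For $X_i\in I_j$,
$$-\mathbb E[y_i\mid\mathcal X]=2h_j-n\hat p_jh_j^2-\bar u^21\{j=1\}\ge h_j-\bar u^21\{j=1\}.$$

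Let $\lambda_0=\log^2n/n$. By Chernoff's bound, with probability at least $1-1/n$ we have $p_j/2\le\hat p_j\le2p_j$ whenever $p_j\ge\lambda_0$. Work on this event. Then $v_j\le2$ for these $j$, so for large $n$
$$\Lambda\Delta\ge\tfrac12\|b\|_Q^2+\sum_jv_jh_j,\qquad \ell^2\le\mathfrak b\le2\Delta .\tag{A.12}$$
By Theorem 4.1(c), there is a constant $A_0$ such that $\Delta\ge A_0$ implies $\alpha_{\mathcal X}\ge(1+\alpha)/2$. We consider three ranges of $\lambda$.

*Small $\lambda$.* Let $\lambda<\lambda_0$. Using $v_j\le np_j$ for the cells with $p_j<\lambda_0$, we get $\Lambda^2\le C\lambda_0^{-1/\beta}\log^4n$. The cells with $p_j\in[\lambda_0,2\lambda_0]$ give $\sum_jv_jh_j\ge c\lambda_0^{-1/\beta}/\log^2n$. Hence $\Delta\ge A_0$ for large $n$.

*Large $\lambda$.* Whenever $\lambda\ge\lambda_0$, we have $v_j\le\min(2,p_j/\lambda)$ for all $j$. If $\lambda>n^{-1/4}$, this gives $\Lambda\le Cn^{1/8}$, while $\|b\|_Q^2\ge c\sqrt n$. Again $\Delta\ge A_0$ for large $n$.

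*Intermediate $\lambda$.* Let $\lambda_0\le\lambda\le n^{-1/4}$, and put $N_0=\lambda^{-1/\beta}$. The number of cells with $p_j\in[\lambda,2\lambda]$ is of order $N_0$, and each has $v_j\asymp1$ and $h_j\asymp1/(n\lambda)$. So $\Lambda\asymp\sqrt{N_0}$, $\chi\le C$ and $\sum_jv_j\le CN_0$. By (A.12),
$$\Delta\ge c\Big(\frac{n\lambda^2}{\sqrt{N_0}}+\frac{\sqrt{N_0}}{n\lambda}\Big)\ge c\,n^{-\beta/(3\beta+1)}.\tag{A.13}$$
The last step holds because the two terms are monotone in opposite directions and are equal at $\lambda=n^{-2\beta/(3\beta+1)}$.

It remains to treat $\Delta<A_0$. Since $\|a_i\|_Q^2\le2/(n\lambda)$, we have $\delta^2\le C/(n\lambda)$. Also $h\le1/(n\lambda)+C\lambda^2$ and $\ell^2=v_1\mathfrak b/\Lambda$. By (A.12), (A.13) and $N_0\le n$,
$$\delta^2+h+\ell^2\le C\Delta N_0^{-1/2},\qquad \eta\le C\Delta N_0^{-1/4}.$$
Take $U=N_0^{1/16}\ge n^{1/(64\beta)}$ and $p=64\beta$. Then $\mathcal R\le C\Delta N_0^{-1/8}+1/n=o(\Delta)$, uniformly in this range. Theorem 4.1(b) gives $\alpha_{\mathcal X}-\alpha\ge c\Delta$.

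In all three ranges, $\alpha_{\mathcal X}\ge\alpha+cn^{-\beta/(3\beta+1)}$ outside an event of probability $1/n$. Taking expectations completes the proof. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma A.2

Let $A\succeq0$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$, padded with zeros. The Laplace transform of $F(\cdot,A,l)$ is
$$m_{A,l}(z)=\exp\{\tfrac12z^2\,l^\top(I+2zA)^{-1}l\}\prod_j(1+2z\nu_j)^{-1/2}e^{z\nu_j}.$$
It is analytic near zero and continues analytically off the negative real axis. On the sectors $\pi/2\le|\arg z|\le2\pi/3$, for all $\nu\ge0$,
$$|1+2z\nu|\ge\tfrac{\sqrt3}2\max(1,2|z|\nu),\qquad \operatorname{Re}\frac{z^2}{1+2z\nu}=\frac{\operatorname{Re}z^2+2\nu|z|^2\operatorname{Re}z}{|1+2z\nu|^2}\le0 .\tag{B.1}$$
The $\nu$-derivative of $z\nu-\frac12\log(1+2z\nu)$ is $2\nu z^2/(1+2z\nu)$. So each factor of $m_{A,l}$ has modulus at most one on the sectors. Since $|e^\zeta-1|\le|\zeta|$ when $\operatorname{Re}\zeta\le0$, we also have there
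$$|m_{A,l}(z)-m_{A,0}(z)|\le C|z|^2|l|^2|m_{A,0}(z)|.\tag{B.2}$$

For $A\ne0$, Fourier inversion gives
$$F(x,A,l)-F(q)=\frac1{2\pi i}\int_\Gamma\{e^{zx}m_{A,l}(z)-e^{zq}m_{V,0}(z)\}\frac{dz}z,\tag{B.3}$$
where $\Gamma$ is the imaginary axis. We claim that $\Gamma$ can be chosen within the sectors so that (B.3) holds and
$$\int_\Gamma(1+|z|)^3\sup_{(x,A)\in\mathcal U}|e^{zx}m_{A,0}(z)|\,|dz|\le C.\tag{B.4}$$
Here $\mathcal U=\{(x,A):A\succeq0,\ |x-q|+\|A-V\|_{\rm HS}\le c\}$.

Let $\vartheta^2=\sum_{j>10}\mu_j(V)^2$. Choose $y_0>0$ and then $\vartheta_0\in(0,1/2]$, depending only on $\alpha$, such that
$$\mathbb P(g_1^2\le8y_0)+2\vartheta_0^2/y_0^2<1-\alpha .$$

*Case 1: $\vartheta\ge\vartheta_0$.* By the Hoffman–Wielandt inequality, $\sum_{j>10}\nu_j^2\ge\vartheta_0^2/4$ on $\mathcal U$. Grouping the indices by their residue modulo ten gives
$$\prod_j(1+4t^2\nu_j^2)\ge\Big(1+\frac{4t^2}{10}\sum_{j>10}\nu_j^2\Big)^{10}.$$
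So $|m_{A,0}(it)|\le C(1+|t|)^{-5}$, and the imaginary axis satisfies (B.4).

*Case 2: $\vartheta<\vartheta_0$.* Now $\mu_1(V)\ge1/4$. In an eigenbasis of $V$,
$$g^\top Vg-\operatorname{tr}V+\sum_{j\le10}\mu_j(V)\ge\frac{g_1^2}4+\sum_{j>10}\mu_j(V)(g_j^2-1).$$
Chebyshev's inequality and the choice of $y_0$ give $q+\sum_{j\le10}\mu_j(V)\ge y_0$. Hence on $\mathcal U$ we have $x+\sum_{j\le10}\nu_j\ge y_0/2$ and $\nu_1\ge1/8$. Bound the first ten factors using (B.1), and the others by one. Throughout the sectors,
$$|e^{zx}m_{A,l}(z)|\le C(1+|z|)^{-1/2}e^{y_0\operatorname{Re}z/2}.$$
The integrand in (B.3) is regular at zero and is $O(|z|^{-3/2})$ in the sectors. So $\Gamma$ may be rotated to the rays $\arg z=\pm2\pi/3$, on which (B.4) holds. This proves the claim.

*Derivatives.* Let $D=A-V$ and $A_t=V+tD$. Then
$$\partial_t\log m_{A_t,0}=2z^2\operatorname{tr}\{A_t(I+2zA_t)^{-1}D\},\qquad \partial_t^2\log m_{A_t,0}=2z^2\operatorname{tr}\big[\{(I+2zA_t)^{-1}D\}^2\big].$$
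By (B.1), these are bounded by $C|z|^2\|D\|_{\rm HS}$ and $C|z|^2\|D\|_{\rm HS}^2$ respectively. So (B.4) allows us to differentiate (B.3) twice in $(x,A)$. Together with (B.2), this gives the upper bounds in (a). It also gives, on $\mathcal U$,
$$F(q+y,V+D,0)=1-\alpha+F'(q)y+\operatorname{tr}M_0D+O(y^2+\|D\|_{\rm HS}^2),\tag{B.5}$$
where $M_0$ is symmetric and $\|M_0\|_{\rm HS}\le C$.

*Lower bound on the density.* We use log-concavity, as Hou and Xia do for an upper bound in their Lemma 4.1. The set $\{(x,g):g^\top Vg-\operatorname{tr}V\le x\}$ is convex, so $F$ is log-concave by Prékopa (1973). The $(1-\alpha/2)$-quantile $q'$ satisfies $q'-q\le C$ by Chebyshev's inequality. Therefore
$$\frac{F'(q)}{F(q)}\ge\frac{\log F(q')-\log F(q)}{q'-q}\ge c .$$
The bound on $F''$ extends this to a neighborhood of $q$, which proves (a).

For (b), put $M=-M_0/F'(q)$. When $\|D\|_{\rm HS}$ is small, substitute $y=\operatorname{tr}MD\pm C'\|D\|_{\rm HS}^2$ in (B.5). For large $C'$, the two values $q+y$ bracket $q(A)$. When $\|D\|_{\rm HS}\ge c$, the claim follows from $|q(A)|\le C\|A\|_{\rm HS}$. ∎

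### B.2 Proof of Lemma A.3

We use the operator Bernstein inequality of Minsker (2017, proof of Theorem 3.1, and Section 3.2). Let $\xi_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|\le a$ and $\|\sum_i\mathbb E\xi_i^2\|\le v$. If $t^2\ge v+at/3$, then
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>t\Big)\le\frac{14\operatorname{tr}\sum_i\mathbb E\xi_i^2}v\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

Take $\xi_i=A_i-\mathbb EA_i$, where
$$A_i=w(X_i)(T+\lambda)^{-1/2}(k_i\otimes k_i)(T+\lambda)^{-1/2}.$$
With $a=\tau N_\infty$, we have $0\preceq A_i\preceq a$ and $\sum_i\mathbb E\xi_i^2\preceq na\,T(T+\lambda)^{-1}$. Set $v=na$ and $t=n/2$. The failure probability is then at most $14N\exp\{-3n/(28a)\}$. Since $N\le a\le n/(C_1\log n)$, this is at most $1/n$ for large $C_1$. ∎
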